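# Robustly Learning Gaussian Mixtures by Filtering and PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Bakshi, Diakonikolas, Jia, Kane, Kothari and Vempala that, for every fixed $k$, a mixture of $k$ arbitrary Gaussians can be learned in polynomial time from $\epsilon$-corrupted samples. The algorithm is proper, takes $d^{O(k)}/\epsilon^3$ samples, and has total variation error $O_k(\epsilon^{c_k})$. Weights and covariances are unrestricted. The main observation is that, outside one block of dimension-independent size, the component covariances lie near the top $k$ eigenvectors of the fourth Hermite tensor. The argument uses no sum-of-squares proofs and calls no earlier algorithm for clustering, covariance estimation or mixture learning.

## 1 Introduction

### 1.1 Background and Motivation

A *$k$-GMM* is a distribution $\mathcal M=\sum_{i=1}^k\pi_i\,\mathcal N(\mu_i,\Sigma_i)$ on $\mathbb R^d$. For fixed $k$, it can be learned in polynomial time from clean samples [MV10, BS10]. A single Gaussian can be learned even when a constant fraction of the samples is corrupted [DKK+16, LRV16]. Bakshi et al. [BDJ+22] obtained both guarantees at once. Liu and Moitra [LM21] did so independently, under assumptions on the weights and components.

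The proof in [BDJ+22] is long. It combines sum-of-squares algorithms for partial clustering and covariance estimation with a randomized tensor decomposition that has low-rank errors. To reach polynomial error, it adds a second rounding scheme and runs the full Moitra–Valiant learner on an outlier-free subsample. Diakonikolas, Kane, Lee, Pensia and Pittas [DKL+23] later removed sum-of-squares by means of a spectral list-decoding algorithm, keeping the other components.

**Question 1.1.** *Does robust learnability of arbitrary GMMs have a short direct proof?*

### 1.2 Our Results

**Definition 1.2 (Total Variation Contamination).** An *$\epsilon$-corrupted sample* from $\mathcal M$ consists of i.i.d. draws from an unknown distribution $F$ with $d_{\rm TV}(F,\mathcal M)\le\epsilon$.

We prove the main theorem of [BDJ+22] in its stronger, polynomial-error form (their Theorem 1.5). Zero weights are allowed, so we assume $k\ge2$.

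**Theorem 1.3 (Main Result).** *There is an algorithm that takes $k$, $\epsilon\in(0,1/2)$, and an $\epsilon$-corrupted sample of size $n=(2d)^{O(k)}/\epsilon^3$ from an arbitrary $k$-GMM $\mathcal M$ on $\mathbb R^d$. It runs in time $n^{O(1)}\epsilon^{-O_k(1)}$ and, with probability at least $0.99$, outputs a $k$-GMM $\widehat{\mathcal M}$ with*
$$d_{\rm TV}(\widehat{\mathcal M},\mathcal M)=O_k(\epsilon^{c_k}),\qquad c_k=k^{-O(k^2)}.$$

For small $\epsilon$, running the algorithm with $1/\log(1/\epsilon)$ in place of $\epsilon$ gives their Theorem 1.4 and Corollary 6.2.

**Corollary 1.4.** *With $(2d)^{O(k)}\log^3(1/\epsilon)$ samples, the algorithm achieves error $O_k\big((\log(1/\epsilon))^{-c_k}\big)$.*

**Discussion.**

1. *Generality.* Components may be arbitrarily light, close together, or singular. The proof also covers an adversary who inspects a clean sample and replaces an $\epsilon$-fraction of it. As in [BDJ+22], this requires a second, independent corrupted sample for hypothesis selection.
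2. *Results used.* Beyond textbook facts, we use the Carbery–Wright inequality, the Łojasiewicz inequality, and the fact that $4k-2$ exact moments determine a univariate $k$-GMM.
3. *Scope.* We count operations on real numbers, including eigendecompositions, exponentials and Gaussian draws. We do not revisit the two separate supplements in [BDJ+22] on finite precision (their Appendix B) and parameter identifiability (their Section 9).

### 1.3 Related Prior Work

Our outer structure comes from [BDJ+22]: discard light components, split the mixture when possible, otherwise list-decode from moments, and end with a tournament. The subspace $V$ of Section 3 is also theirs. Robust estimation of Hermite tensors is due to Kane [Kan21], and splitting along a thin direction goes back to [MV10].

The closest earlier simplification is [DKL+23]. Algorithm 4.5 is a reduced version of their whiten, filter and split procedure, which builds on the filter of [DKK+16] (see also [DK23]). Its analysis is short here because the outliers weigh much less than any component.

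Belkin and Sinha [BS10] obtained stability of moments from real algebraic geometry and assembled parameters from small coordinate projections. Lemmas 3.3 and 3.6 adapt these two ideas. Chen, Kontonis and Shah [CKS24] use PCA of fourth moments for crude covariance estimates. Anderson et al. [ABB+24] explain why symmetrization obstructs accurate recovery by PCA, and they turn to sum-of-squares.

The main new step here is Lemma 3.5, which confines that obstruction to the block $V\otimes V$. We also use one stability lemma both to analyze $V$ and to learn this block, and one splitting lemma for both Frobenius and spectral separation.

### 1.4 Organization

Section 2 collects background. Section 3 recovers parameters from approximate Hermite tensors. Section 4 either splits the sample or estimates those tensors. Section 5 proves Theorem 1.3. Appendix A contains three routine verifications.

### 1.5 Overview of Techniques

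**Split or Normalize.** We whiten the corrupted sample and find the quadratic form of largest variance. If its values are spread out, it separates the components. If they are concentrated but the variance is large, we filter outliers and repeat. If the variance is small, then all $\mu_i$ and $S_i=\Sigma_i-I$ have dimension-free Euclidean norm, and the Hermite tensors can be estimated.

**PCA Outside a Small Block.** Suppose for illustration that the means vanish. As a quadratic form on symmetric matrices, the fourth Hermite tensor is
$$A\mapsto\sum_i\pi_i\langle S_i,A\rangle^2+2\sum_i\pi_i\langle A,S_iAS_i\rangle .$$
The first sum has rank at most $k$ and reveals the span of the $S_i$. The second is the obstruction. However, we can find a subspace $V$, of dimension independent of $d$, outside which every $S_i$ has small *operator* norm. If $A$ vanishes on $V\otimes V$, then $S_iAS_i$ is small. PCA therefore locates everything outside that block in *Frobenius* norm. The block itself is small enough to learn entry by entry.

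**From Parameters to Total Variation.** Frobenius accuracy gives total variation accuracy unless some component is thin in some direction. Such a direction again separates the components, and we recurse.

## 2 Preliminaries

**Basic Notation.** Put $m=4k$. From now on $O(\cdot)$ hides factors depending only on $k$, except in exponents, where such dependence is written $O_k$. "Large" and "small" refer to thresholds depending only on $k$.

For vectors, matrices and tensors, $\|\cdot\|$ is the Euclidean (Frobenius) norm. A *quadratic* is a polynomial of degree at most two. We write $\|p\|_G=(\mathbb E_G\,p^2)^{1/2}$. For a signed measure $\nu$, we write $\nu[f]=\int f\,d\nu$, and $\|\nu\|_1$ is the total mass of $|\nu|$.

When an algorithm *guesses* a value, it tries every possibility and lists all resulting outputs. Branches on which a step cannot be carried out are dropped.

### 2.1 Gaussian Background

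**Fact 2.1.** *Let $G=\mathcal N(\mu,\Sigma)$, possibly singular.*

*(a) For symmetric $A$,*
$$\mathbb E_G(x^\top Ax)^2=(\langle\Sigma,A\rangle+\mu^\top A\mu)^2+2\langle A,\Sigma A\Sigma\rangle+4\mu^\top A\Sigma A\mu .$$
*The last two terms sum to the variance of $x^\top Ax$.*

*(b) [CW01] If $p$ is a quadratic with $\|p\|_G>0$, then $G\{|p|\le t\|p\|_G\}=O(\sqrt t)$ for all $t>0$.*

*(c) (See [DMR18].) If $\hat\Sigma\succeq\lambda I$ with $0<\lambda\le1$, and $\|\mu-\hat\mu\|,\|\Sigma-\hat\Sigma\|\le\delta$, then $d_{\rm TV}(G,\mathcal N(\hat\mu,\hat\Sigma))=O(\delta/\lambda)$.*

**Fact 2.2 (Exact case of [MV10, Theorem 4]).** *If two univariate mixtures of at most $k$ nondegenerate Gaussians have the same first $4k-2$ moments, then they give the same total weight to each Gaussian.*

**Fact 2.3 (Łojasiewicz Inequality, [BM22, Theorem 1]).** *Let $g,h$ be continuous functions on a compact set $\Omega\subset\mathbb R^r$, with $h=0$ wherever $g=0$. Suppose $\Omega$ and both graphs are Boolean combinations of polynomial inequalities of degree at most $\Delta$, where $\Delta\ge2$. Then $|h|^N\le C|g|$ on $\Omega$ for some $C$ and some $N\le(8\Delta)^{2(r+7)}$.*

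The *Hermite tensors* are the symmetric tensors $H_\ell(x)$ defined by
$$e^{\langle z,x\rangle-\|z\|^2/2}=\sum_{\ell\ge0}\langle H_\ell(x),z^{\otimes\ell}\rangle/\ell!\,.$$
Taking expectations under $G=\mathcal N(\mu,I+S)$ gives
$$\mathbb E_GH_\ell=\nabla^\ell\exp\big(\langle\mu,z\rangle+z^\top Sz/2\big)\Big|_{z=0}.\tag{1}$$
The right side is a sum of tensor products of copies of $\mu$ and $S$, one for each partition of $[\ell]$ into singletons and pairs. If $B\ge1$ and $\|\mu\|,\|S\|\le B$, its norm is therefore $O(B^\ell)$ for $\ell\le2m$.

**Lemma 2.4 (cf. [Kan21]).** *Under these bounds, $\|\langle A,H_\ell\rangle\|_G=O(B^\ell)\|A\|$ for every tensor $A$ of order $\ell\le m$.*

The proof is in Appendix A.

### 2.2 Deterministic Conditions and Filtering

Let $X=X_1\cup\dots\cup X_k$ be $n$ clean samples, where $X_i$ comes from $G_i=\mathcal N(\mu_i,\Sigma_i)$. We identify any multiset of points with the measure giving mass $1/n$ to each of its points. Put $w_i=|X_i|/n$. For $J\subseteq[k]$, put
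$$X_J=\sum_{i\in J}X_i,\qquad\mathcal M_J=\sum_{i\in J}w_iG_i .$$
We never renormalize these measures.

**Condition 2.5.** $X$ is *$\epsilon$-good* if $n\ge1/\epsilon$ and every $i$ with $w_i\ge\epsilon$ satisfies:

(a) $|X_i(E)-w_iG_i(E)|\le\epsilon w_i$ for every set $E=\{|p|\le t\}$ with $p$ a quadratic;

(b) $|X_i[pq]-w_iG_i[pq]|\le\epsilon w_i\|p\|_{G_i}\|q\|_{G_i}$ for all polynomials $p,q$ of degree at most $m$.

The condition is preserved by affine maps and by increasing $\epsilon$.

**Lemma 2.6.** *If $n\ge(2d)^{Ck}/\epsilon^3$ for a large absolute constant $C$, then with probability at least $0.995$ the sample $X$ is $\epsilon$-good and $\sum_i|w_i-\pi_i|\le\epsilon$.*

This is also proved in Appendix A.

To *filter* a finitely supported measure $\nu$ by a function $\tau\ge0$ is to replace it by $(1-\tau/\tau_{\max})\nu$, where $\tau_{\max}>0$ is the maximum of $\tau$ on the support of $\nu$. Filtering shrinks the support, so a sample can be filtered at most $n$ times.

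**Lemma 2.7.** *Let $\nu,\Gamma$ be finitely supported nonnegative measures with $\|\nu-\Gamma\|_1\le\epsilon$.*

*(a) For every $f$, we have $|\nu[f]-\Gamma[f]|^2\le\epsilon\,(\nu[f^2]+\Gamma[f^2])$.*

*(b) If $\tau\ge0$ and $\nu[\tau]>2\Gamma[\tau]$, then filtering by $\tau$ preserves $\|\nu-\Gamma\|_1\le\epsilon$.*

*Proof.* Part (a) is Cauchy–Schwarz for the measure $|\nu-\Gamma|\le\nu+\Gamma$. For (b), let $t=\tau/\tau_{\max}$ on the support of $\nu$ and $t=0$ elsewhere. At every point,
$$|(1-t)\nu-\Gamma|\le(1-t)|\nu-\Gamma|+t\Gamma\le|\nu-\Gamma|-t(\nu-2\Gamma).$$
Sum over the points and use $\nu[t]\ge2\Gamma[t]$. ∎

### 2.3 Hypothesis Selection

**Fact 2.8 (Scheffé Tournament, [DL01, Chapter 6]).** *Suppose we are given $N\ge2$ distributions that can be sampled and whose densities with respect to a common measure can be evaluated. Suppose one of them is within $\delta$ of $F$ in total variation. With $O(\epsilon^{-2}\log N)$ samples from $F$ and $\mathrm{poly}(N,1/\epsilon)$ operations, draws and evaluations, we can select one within $O(\delta+\epsilon)$ of $F$, with probability at least $0.999$.*

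The tournament uses its sample only through empirical frequencies of sets, so it also tolerates replacement of an $\epsilon$-fraction of the points. Appendix A supplies densities for singular GMMs.

## 3 List-Recovery of Parameters via PCA

A *formal mixture* is a list of $s\le k$ weights $w_i$ and parameters $\theta_i=(\mu_i,S_i)$, with each $S_i$ symmetric. Its generating function and tensors are
$$f(z)=\sum_iw_i\exp\big(\langle\mu_i,z\rangle+z^\top S_iz/2\big),\qquad T_\ell=\nabla^\ell f(0)\quad(0\le\ell\le m).$$
It is *$B$-bounded* if $1/B\le w_i\le1$ and $\|\mu_i\|,\|S_i\|\le B$ for all $i$. For a linear map $L$, the function $f(Lz)$ generates the formal mixture with parameters $(L^\top\mu_i,L^\top S_iL)$ and tensors $T_\ell(L\,\cdot,\dots,L\,\cdot)$.

**Theorem 3.1 (List-Recovery).** *There is $K=k^{O(k)}$ such that the following holds for all large $B$. Suppose we are given $s$, $B$, and estimates with $\|\hat T_\ell-T_\ell\|\le B^{-K}$ for the tensors of a $B$-bounded formal mixture with $s$ components on $\mathbb R^d$. In time $d^{O(k)}B^{O_k(1)}$, Algorithm 3.2 lists $B^{O_k(1)}$ tuples $(\hat\theta_i)_{i\le s}$, one of which satisfies $\|\hat\theta_i-\theta_i\|\le B^{-2}$ for all $i$.*

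### 3.1 Algorithm

> **Algorithm 3.2 (List-Recovery).**
>
> **Parameters:** With $\kappa$ from Lemma 3.3, let $\rho=B^{-9}$ and $\gamma=B^{-(2m+18\kappa+4)}$. Define $K$ by $B^{-K}=\gamma^\kappa/B$.
>
> **Operation:**
>
> 1. **Find the block.** For $1\le\ell\le m$, flatten $\hat T_\ell$ to a $d\times d^{\ell-1}$ matrix. Let $V$ be the span of all left singular vectors with singular value above $\rho^\kappa/2$. Let $P$ be the orthogonal projection onto $V$, and fix an orthonormal basis of $V$ indexed by $[D]$.
> 2. **Outside the block.** Let $\mathcal E$ be the space of symmetric matrices $A$ with $PAP=0$. Let $U$ be the span of the top $k$ eigenvectors of the form $A\mapsto\langle\hat T_4,A\otimes A\rangle$ on $\mathcal E$, or $U=\mathcal E$ if $\dim\mathcal E\le k$. For each $i$, guess $S_i-PS_iP$ from a $B^{-3}$-net of the radius-$B$ ball of $U$.
> 3. **Inside the block.** For each $i$, estimate $(P\mu_i,PS_iP)$ by Lemma 3.6.
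>
> **Output:** $\hat\mu_i$ is the estimate of $P\mu_i$, and $\hat S_i$ is the sum of the two matrix estimates.

### 3.2 Parameter vs Moment Distance in Bounded Dimension

The next lemma compares *sets* of parameters and makes no claim about matching weights. This is why it needs no separation between components.

**Lemma 3.3 (Stability).** *There is $\kappa=k^{O(k)}$ such that the following holds for all large $B$ and all $r\le2k$. If the tensors of two $B$-bounded formal mixtures on $\mathbb R^r$ agree entrywise to within $B^{-\kappa}$, then each parameter of either mixture is within $1/B$ of a parameter of the other.*

*Proof.* Consider first the compact set of pairs of univariate formal mixtures with $k$ components, weights in $[0,1]$, and parameters in $[-\frac12,\frac12]^2$. On this set define
$$g=\max_{0\le\ell\le m}|T_\ell-T'_\ell|,\qquad h=\max_i\Big(w_i\min_j\|\theta_i-\theta'_j\|\Big).$$
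Suppose $g=0$. By (1), the measures $\sum w_i\mathcal N(\mu_i,1+S_i)$ and $\sum w'_j\mathcal N(\mu'_j,1+S'_j)$ have the same mass and the same first $m$ moments. Hence $h=0$ by Fact 2.2. Fact 2.3, with $6k$ variables and degree $m+1$, now gives $h=O(g^{1/N})$ with $N=k^{O(k)}$. Set $\kappa=5N$.

Now take two mixtures as in the statement. Pad each to $k$ components by repeating a parameter with weight zero. For $\theta=(\mu,S)$, write $\theta(v)=(\langle\mu,v\rangle,v^\top Sv)$. The function
$$(\zeta_1,\dots,\zeta_k)\mapsto\max_{\|v\|=1}\min_j\|\zeta_j(v)\|$$
is continuous on $k$-tuples of unit-norm parameters. It is positive, because finitely many proper algebraic cones cannot cover $\mathbb R^r$. By compactness it is at least some $c=c(k)>0$. So for each original component $i$, there is a unit vector $v$ with
$$\|(\theta_i-\theta'_j)(v)\|\ge c\,\|\theta_i-\theta'_j\|\quad\text{for all }j.$$

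Restrict both generating functions to the line $z=tv/(2B)$. The resulting pair lies in the compact set above. It has $g=O(B^{-\kappa})$ and $h\ge\frac{c}{4B^3}\min_j\|\theta_i-\theta'_j\|$. Thus the minimum is $O(B^{3-\kappa/N})\le1/B$. The other direction is symmetric. ∎

A $B$-bounded mixture is $B'$-bounded for every $B'\ge B$. We will apply the lemma with $1/\rho$ and $1/\gamma$ in place of $B$.

### 3.3 Analysis of Algorithm

Assume the hypotheses of Theorem 3.1, and let $Q=I-P$.

**Lemma 3.4 (The Block).** *We have $(D+1)\gamma\le B^{-3}$. Moreover, $\|Q\mu_i\|\le\rho$ and $\|QS_i\|_{\rm op}\le\rho$ for all $i$.*

*Proof.* Since $\|\hat T_\ell\|=O(B^m)$, we have $D=O(B^{2m}\rho^{-2\kappa})$. This gives the first claim.

Let $u\perp V$ and $v$ be unit vectors. For $1\le\ell\le m$,
$$\|T_\ell(u,\cdot,\dots,\cdot)\|\le\rho^\kappa/2+B^{-K}\le\rho^\kappa.$$
Compare the $2B$-bounded formal mixtures on $\mathbb R^2$ generated by $f(z_1u+z_2v)$ and $f(z_2v)$. Their tensor entries involving the first coordinate differ by at most $\rho^\kappa$, and their other entries agree. In the second mixture, every parameter entry involving the first coordinate is zero. Lemma 3.3 therefore gives $|\langle\mu_i,u\rangle|\le\rho$ and $|u^\top S_iv|\le\rho$. ∎

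**Lemma 3.5 (Outside the Block).** *Each $S_i-PS_iP$ is within $O(B^{-3})$ of $U$.*

*Proof.* Let $A\in\mathcal E$ have norm one. Since $A=QA+PAQ$,
$$\|S_iAS_i\|\le\|S_iQ\|_{\rm op}\|AS_i\|+\|S_iPA\|\,\|QS_i\|_{\rm op}\le2\rho B .$$
The same argument bounds $\|S_iA\mu_i\|$ and $|\mu_i^\top A\mu_i|$ by $2\rho B$.

The contribution of component $i$ to $T_4$ is $w_i$ times the Gaussian fourth-moment polynomial evaluated at $(\mu_i,S_i)$. Fact 2.1(a) is a polynomial identity, so it applies even when $S_i$ is indefinite:
$$\begin{aligned}\langle T_4,A\otimes A\rangle&=\sum_iw_i\Big[(\langle S_i,A\rangle+\mu_i^\top A\mu_i)^2+2\langle A,S_iAS_i\rangle+4\mu_i^\top AS_iA\mu_i\Big]\\&=\sum_iw_i\langle S_i,A\rangle^2\pm O(\rho B^2).\end{aligned}$$
Thus the form in Step 2 is within $\xi=O(\rho B^2)$, in operator norm, of the form $\sum_iw_i\langle S_i,\cdot\rangle^2$, which has rank at most $k$. All its eigenvalues after the $k$-th are therefore at most $\xi$.

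It follows that every unit $A\in\mathcal E$ orthogonal to $U$ satisfies $w_i\langle S_i,A\rangle^2\le2\xi$. The matrix $S_i-PS_iP$ is the orthogonal projection of $S_i$ onto $\mathcal E$, so its distance from $U$ is at most $\sqrt{2B\xi}=O(B^{-3})$. ∎

**Lemma 3.6 (Inside the Block).** *For each $i$, after a guess with $B^{O_k(1)}$ possibilities, we can compute $(P\mu_i,PS_iP)$ to within $5B^{-3}$ in time $d^{O(k)}B^{O_k(1)}$.*

*Proof.* Restrict all parameters and tensors to $V$ and use its chosen basis. For $Z\subseteq[D]$, let $\theta|_Z$ consist of the entries of $\theta$ whose indices lie in $Z$.

For each $j\ne i$, pick an entry of $\theta_i-\theta_j$ of largest absolute value. Let $Z$ be the set of indices involved. Then $|Z|\le2k-2$, and
$$\|\theta_i-\theta_j\|_\infty=\|(\theta_i-\theta_j)|_Z\|_\infty\quad\text{for all }j.\tag{2}$$
Guess $Z$ and a grid point $\zeta$ with $\|\zeta-\theta_i|_Z\|_\infty\le\gamma$.

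For each pair $a\le b$ in $[D]$, let $Z'=Z\cup\{a,b\}$. Search a grid of mesh $\gamma^\kappa B^{-m-1}$ for a $2B$-bounded formal mixture on $\mathbb R^{Z'}$ whose tensors agree entrywise with the restricted $\hat T_\ell$ to within $\gamma^\kappa/2$. There are $O(1)$ unknowns, so the grid has $B^{O_k(1)}$ points. Tensor entries are $O(B^m)$-Lipschitz in the unknowns, so a rounding of the true mixture passes the test.

By Lemma 3.3, every fitted parameter is within $\gamma$ of some $\theta_j|_{Z'}$, and conversely. In particular, some fitted $\theta'$ has $\|\theta'|_Z-\zeta\|_\infty\le2\gamma$. Choose any such $\theta'$, and let $j$ satisfy $\|\theta'-\theta_j|_{Z'}\|\le\gamma$. Then $\theta_j$ and $\theta_i$ differ by at most $4\gamma$ in each entry on $Z$, and hence in every entry by (2). So $\theta'$ gives $(\mu_i)_a$ and $(S_i)_{ab}$ to within $5\gamma$.

There are $D+D^2$ entries, so the total error is at most $5\gamma(D+1)\le5B^{-3}$. ∎

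*Proof of Theorem 3.1.* For the correct guesses, Lemmas 3.4–3.6 give error $\rho+O(B^{-3})\le B^{-2}$. Since $\dim U\le k$, Step 2 has $B^{O_k(1)}$ possible guesses, as does Step 3. Finally, $K=\kappa(2m+18\kappa+4)+1=k^{O(k)}$. ∎

## 4 Robust Partial Clustering and Normalization

Throughout this section, $\alpha$ is small, $B=\alpha^{-3k-3}$ and $\epsilon\le B^{-3}$. We assume that $X$ is $\epsilon$-good and that $J\subseteq[k]$ is nonempty, with $w_i\ge\alpha$ for all $i\in J$. The input is a multiset $Y$ of at most $n$ points with $\|Y-X_J\|_1\le\epsilon$. Component indices range over $J$.

**Definition 4.1.** A quadratic $p$ is a *separator* if $\|p-c\|_{G_j}>\alpha^{-3k}\|p-c\|_{G_i}$ for some $c\in\mathbb R$ and $i,j\in J$.

**Theorem 4.2 (Split or Normalize).** *In time $\mathrm{poly}(n,d)$, Algorithm 4.5 returns either a separator, or coordinates on an affine subspace that supports every $G_i$. In the second case, in these coordinates:*

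*(i) $\|\mu_i\|\le B$ and $\|\Sigma_i-I\|\le B$ for all $i$;*

*(ii) if $v$ is a unit vector with $v^\top\Sigma_iv<\alpha^{6k}/4$ for some $i$, then $\langle v,x\rangle$ is a separator.*

The next two lemmas explain how each outcome is used.

**Lemma 4.3 (Splitting).** *Given a separator, we can list $O(\alpha^{-2})$ partitions $Y=Y_1\cup Y_2$ in polynomial time. For one of them, there is a partition of $J$ into nonempty sets $J_1,J_2$ with $\|Y_b-X_{J_b}\|_1=O(\alpha)$ for $b=1,2$.*

**Lemma 4.4 (Hermite Estimation).** *Given coordinates satisfying (i), we can estimate every $\mathcal M_J[H_\ell]$, $0\le\ell\le m$, to within $B^{m+1}\sqrt\epsilon$ in time $\mathrm{poly}(n,d^k)$.*

### 4.1 Algorithm

> **Algorithm 4.5 (Split or Normalize).**
>
> **Parameters:** $R=\alpha^{-3k-2}=\alpha B$.
>
> **Operation:** Set $\nu=Y$ and repeat the following.
>
> 1. **Whiten.** Choose coordinates on the affine hull of the support of $\nu$ in which $\nu/\|\nu\|_1$ has mean $0$ and covariance $I$. If the hull is a point, return it.
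> 2. **Find a quadratic.** Put $p_A(x)=x^\top Ax-\operatorname{tr}A$. By an eigenvector computation, find $p=p_A$ maximizing $\nu[p_A^2]$ over symmetric $A$ with $\|A\|=1$.
> 3. **Split.** Look for $c$ with $\nu\{|p-c|>R\}\le\alpha/4$. If there is none, return $p$.
> 4. **Stop or filter.** If $\nu[(p-c)^2]\le16R^2$, return the coordinates. Otherwise filter $\nu$ by $(p-c)^2$.

Coordinate functions on a subspace are extended affinely to $\mathbb R^d$ in any way.

### 4.2 Analysis

*Proof of Theorem 4.2.* There are at most $n$ rounds. We show that they preserve the invariant $\|\nu-X_J\|_1\le\epsilon$.

**Consequences of the invariant.** Let $q$ be a quadratic with $\|q\|_{G_i}>0$. By Fact 2.1(b) and Condition 2.5(a), at least half of $X_i$ satisfies $|q|>t\|q\|_{G_i}$, for an absolute constant $t>0$. This event has $\nu$-mass at least $\alpha/2-\epsilon\ge\alpha/4$. Hence
$$\|q\|_{G_i}^2=O(1/\alpha)\cdot\nu[q^2]\quad\text{for every quadratic }q.\tag{3}$$
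Applied to affine functions vanishing on the support of $\nu$, this shows that $G_i$ is supported on the affine hull. Applied to linear functions in the whitened coordinates, it gives
$$\Sigma_i+\mu_i\mu_i^\top\preceq O(1/\alpha)\,I.\tag{4}$$
Let $e_i=\mathbb E_{G_i}p$. By (4) and Fact 2.1(a), $\|p-e_i\|_{G_i}=O(1/\alpha)$. Chebyshev's inequality and Condition 2.5(a) then give
$$X_i\{|p-e_i|>\alpha^{-2}\}=O(\alpha^2)\,w_i.\tag{5}$$

**Step 3 returns only separators.** Fix $i$. If every $e_j$ were within $R/2$ of $e_i$, then (5) would give $\nu\{|p-e_i|>R\}\le O(\alpha^2)+\epsilon\le\alpha/4$. So if Step 3 returns $p$, some $j$ satisfies
$$\|p-e_i\|_{G_j}\ge|e_j-e_i|>R/2>\alpha^{-3k}\|p-e_i\|_{G_i}.$$

**Filtering preserves the invariant.** Suppose Step 3 finds $c$. By (5), the event $|p-e_i|\le\alpha^{-2}$ has $\nu$-mass greater than $\alpha/4$, so it meets the event $|p-c|\le R$. Thus $|e_i-c|\le R+\alpha^{-2}$, and $\|p-c\|_{G_i}\le2R$ for every $i$. Condition 2.5(b) gives $X_J[(p-c)^2]\le8R^2$, so Lemma 2.7(b) applies.

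**The returned coordinates.** If the hull is a point, (i) and (ii) are vacuous. Otherwise, since $\nu[p]=0$, every symmetric $A$ of norm one satisfies
$$\nu[p_A^2]\le\nu[p^2]\le\nu[(p-c)^2]\le16R^2.\tag{6}$$
By (3), we get $|\langle\Sigma_i+\mu_i\mu_i^\top-I,A\rangle|=|\mathbb E_{G_i}p_A|=O(R/\sqrt\alpha)$. Together with (4) and $B=R/\alpha$, this proves (i).

For (ii), let $q=\langle v,x-\mu_i\rangle$ and $W=\|X_J\|_1\ge\alpha$. Whitening gives $\nu[q^2]\ge\|\nu\|_1\ge W-\epsilon$. From (4), and (6) with $A=vv^\top$, we get $\nu[q^4]=O(R^2)$. From (4) and Condition 2.5(b), we get $X_J[q^4]=O(\alpha^{-2})$. Condition 2.5(b) and Lemma 2.7(a) now yield
$$2W\max_j\|q\|_{G_j}^2\ \ge\ X_J[q^2]\ \ge\ W-O(R\sqrt\epsilon)\ \ge\ W/2,$$
because $R\sqrt\epsilon\le\alpha B^{-1/2}$. So $\|q\|_{G_j}\ge1/2$ for some $j$, whereas $\|q\|_{G_i}<\alpha^{3k}/2$. ∎

*Proof of Lemma 4.3.* Let $p,c$ be as in Definition 4.1, and sort the numbers $\|p-c\|_{G_i}$. There are at most $k$ of them, so two consecutive values $r<r'$ satisfy $r<\alpha^3r'$. Let $J_1$ index the values that are at most $r$, and let $J_2=J\setminus J_1$. Put $E=\{|p-c|\le\alpha^2r'\}$.

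For $i\in J_1$, Markov's inequality gives $G_i(E^c)\le\alpha^2$. For $i\in J_2$, Fact 2.1(b) gives $G_i(E)=O(\alpha)$. By Condition 2.5(a), the partition $(Y\cap E,\,Y\setminus E)$ has the required property.

When $Y$ is sorted by the value of $p$, the set $Y\cap E$ is a contiguous block. Rounding its end positions to multiples of $\lceil\alpha n\rceil$ moves mass $O(\alpha)$. We list all blocks with such end positions. ∎

*Proof of Lemma 4.4.* View $H=(H_0,\dots,H_m)$ as one vector, and let $q_A=\langle A,H\rangle$ for unit vectors $A$. Lemma 2.4 gives $\|q_A\|_{G_i}=O(B^m)$. With $\sigma^2=B^{2m+1}$, Condition 2.5(b) gives
$$X_J[q_A^2]\le\sigma^2,\qquad|X_J[q_A]-\mathcal M_J[q_A]|\le\epsilon\sigma .$$
Start from $\nu=Y$. While the top eigenvector $A$ of $\nu[HH^\top]$ has $\nu[q_A^2]>2\sigma^2$, filter by $q_A^2$. By Lemma 2.7(b), $\|\nu-X_J\|_1\le\epsilon$ throughout. At the end, Lemma 2.7(a) gives $|\nu[q_A]-X_J[q_A]|\le\sigma\sqrt{3\epsilon}$ for every unit $A$. Hence $\|\nu[H]-\mathcal M_J[H]\|\le3\sigma\sqrt\epsilon\le B^{m+1}\sqrt\epsilon$. ∎

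## 5 Robust Proper Learning: Proof of Theorem 1.3

Let $K$ be as in Theorem 3.1, and put $a=1/\big(6(k+1)(K+m+1)\big)=k^{-O(k)}$.

**Proposition 5.1.** *Let $X$ be $\epsilon$-good. Let $Y$ have at most $n$ points and satisfy $\|Y-X_J\|_1\le\epsilon$, where $|J|=s$. Then for some sequence of guesses, $\mathrm{Learn}(Y,s,\epsilon)$ returns a nonnegative combination $\widehat{\mathcal M}$ of at most $s$ Gaussians with $\|\widehat{\mathcal M}-\mathcal M_J\|_1=O(\epsilon^{a^s})$.*

> **Algorithm 5.2 ($\mathrm{Learn}(Y,s,\epsilon)$).**
>
> **Parameters:** $\alpha=\epsilon^a$, $B=\alpha^{-3k-3}$, and $\epsilon'=C_0\alpha$ for a large $C_0=C_0(k)$. Thus $B^{m+1}\sqrt\epsilon=B^{-K}$.
>
> **Operation:** If $s=0$, or if $\epsilon$ exceeds a small threshold $\epsilon_0(k)$, return the zero measure. Otherwise:
>
> 1. **Light component.** Guess whether some $w_i$, $i\in J$, is below $\alpha$. If so, return $\mathrm{Learn}(Y,s-1,\epsilon')$.
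> 2. **Normalize.** Run Algorithm 4.5. If it returns a quadratic $p$, go to Step 5.
> 3. **List-decode.** In the returned coordinates, estimate the Hermite tensors by Lemma 4.4 and run Algorithm 3.2. Guess a tuple from its list, and set $\hat\Sigma_i=I+\hat S_i$.
> 4. **Finish, or find a thin direction.** If all $\hat\Sigma_i\succeq\alpha^{6k+1}I$, guess weights $\hat w_i\in[0,1]$ to accuracy $\alpha$ and return $\sum_i\hat w_i\mathcal N(\hat\mu_i,\hat\Sigma_i)$, mapped back to $\mathbb R^d$. Otherwise take a unit $v$ with $v^\top\hat\Sigma_iv<\alpha^{6k+1}$ for some $i$, and set $p=\langle v,x\rangle$.
> 5. **Split.** Guess one of the partitions $Y_1\cup Y_2$ that Lemma 4.3 lists for $p$, and guess $s_1\in[s-1]$. Return $\mathrm{Learn}(Y_1,s_1,\epsilon')+\mathrm{Learn}(Y_2,s-s_1,\epsilon')$.

### 5.1 Analysis of Algorithm 5.2

*Proof of Proposition 5.1.* We induct on $s$. The claim is trivial if $s=0$ or $\epsilon>\epsilon_0$. Otherwise $\epsilon\le\epsilon'\le1$, so $X$ is also $\epsilon'$-good. By induction, a recursive call that meets the hypothesis with fewer components has error $O((\epsilon')^{a^{s-1}})=O(\epsilon^{a^s})$. Note also that $\alpha\le\epsilon^{a^s}$.

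If some $w_i<\alpha$, then $\|Y-X_{J\setminus\{i\}}\|_1\le\epsilon+\alpha\le\epsilon'$. So Step 1 succeeds, with additional error at most $\alpha$. Otherwise the assumptions of Section 4 hold.

Suppose Step 2 returns coordinates. By Theorem 4.2(i), the weights $w_i$ and parameters $(\mu_i,\Sigma_i-I)$ form a $B$-bounded formal mixture. By (1), its tensors are $\mathcal M_J[H_\ell]$, and Lemma 4.4 estimates them to within $B^{-K}$. By Theorem 3.1, the correct guess in Step 3 has parameter error at most $B^{-2}=\alpha^{6k+6}$.

If Step 4 returns a mixture, its error is $O(\alpha)$ by Fact 2.1(c). (In dimension zero, every component is the same known point mass, and only the weights are guessed.) If Step 4 instead finds $v$, then
$$v^\top\Sigma_iv<\alpha^{6k+1}+\alpha^{6k+6}<\alpha^{6k}/4,$$
so $p$ is a separator by Theorem 4.2(ii).

Thus Step 5 is reached, from Step 2 or Step 4, only with a separator. By Lemma 4.3, for the correct guesses both recursive calls meet the hypothesis with fewer components. Adding their errors completes the induction. ∎

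### 5.2 Proof of the Main Theorem

Draw a sample $Y$ from $F$, of the size $n$ given by Lemma 2.6. Couple it with a clean sample $X$ so that corresponding points differ independently with probability at most $\epsilon$. By Lemma 2.6 and a Chernoff bound, with probability at least $0.992$ the sample $X$ is $\epsilon$-good, $\|\mathcal M_{[k]}-\mathcal M\|_1\le\epsilon$, and $\|Y-X\|_1\le4\epsilon$.

Run $\mathrm{Learn}(Y,k,4\epsilon)$ with all sequences of guesses. Each branch makes $O(1)$ calls, all with error parameter at least $\epsilon$. Each call has $\epsilon^{-O_k(1)}$ possible guesses. It takes time $n^{O(1)}\epsilon^{-O_k(1)}$ whether or not earlier guesses were correct, since every filtering loop ends within $n$ rounds. We obtain a list of size $\epsilon^{-O_k(1)}$ in time $n^{O(1)}\epsilon^{-O_k(1)}$.

Rescale each output to have mass one, replacing a zero output by any Gaussian. This at most doubles its $\|\cdot\|_1$ distance from $\mathcal M$. By Proposition 5.1, the list now contains a $k$-GMM within $O(\epsilon^{c_k})$ of $\mathcal M$, where $c_k=a^k=k^{-O(k^2)}$.

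Finally, apply Fact 2.8 to a fresh sample. It needs $O(\epsilon^{-2}\log(1/\epsilon))$ points, which is at most $n$ when $\epsilon$ is small; for other $\epsilon$ the theorem is trivial. The winner is within $O(\epsilon^{c_k})$ of $F$, and hence of $\mathcal M$. The total failure probability is below $0.01$. ∎

## A Omitted Proofs

**Proof of Lemma 2.4.** We may assume that $A$ is symmetric. The function $\psi_z(x)=e^{\langle z,x\rangle-\|z\|^2/2}$ satisfies $\psi_z\psi_{z'}=e^{\langle z,z'\rangle}\psi_{z+z'}$. Comparing terms of degree $\ell$ in each of $z$ and $z'$ gives the product formula
$$\langle A,H_\ell\rangle^2=\sum_{j=0}^\ell j!\binom\ell j^2\langle A\otimes_jA,\,H_{2\ell-2j}\rangle,$$
where $A\otimes_jA$ contracts $j$ indices of one copy of $A$ with $j$ indices of the other. Cauchy–Schwarz gives $\|A\otimes_jA\|\le\|A\|^2$. Take expectations and use $\|\mathbb E_GH_{2\ell-2j}\|=O(B^{2\ell})$. ∎

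**Proof of Lemma 2.6.** We have $\mathbb E\sum_i|w_i-\pi_i|\le\sqrt{k/n}$, so Markov's inequality handles the weights. Now condition on the component labels, and fix $i$ with $|X_i|\ge\epsilon n\ge(2d)^{Ck}/\epsilon^2$.

The sets in Condition 2.5(a) are intersections of two halfspaces in the space of monomials of degree at most two. Their VC dimension is at most an absolute constant times $d^2$, so (a) follows from the VC inequality [DL01].

For (b), let $\Phi$ be the vector formed by an orthonormal basis of the polynomials of degree at most $m$ in $L^2(G_i)$. It has $N\le(d+1)^m$ entries. Polynomials of norm zero vanish on the support of $G_i$ and can be ignored. Gaussian hypercontractivity [O'D14] gives $\mathbb E\,\Phi_b^4\le9^m$ for each entry, so
$$\mathbb E\,\Big\|\frac1{|X_i|}\sum_{x\in X_i}\Phi(x)\Phi(x)^\top-I\Big\|^2\le\frac{9^mN^2}{|X_i|}.$$
Condition (b) holds whenever the norm on the left is at most $\epsilon$. For large $C$, Markov's inequality and a union bound over $i$ finish the proof. ∎

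**Densities for Singular Hypotheses.** Let $\mathcal L$ be the finite family of affine supports of all Gaussians in the list. For $L\in\mathcal L$, obtain $L^\circ$ from $L$ by removing every $L'\in\mathcal L$ that does not contain $L$. This removes only finitely many proper affine subspaces of $L$, and the sets $L^\circ$ are pairwise disjoint.

Take as the common measure the sum over $L$ of the Lebesgue measure of $L$ restricted to $L^\circ$, using a unit mass when $L$ is a point. A Gaussian with support $L$ then has its usual density on $L^\circ$ and density zero elsewhere. These densities can be evaluated in polynomial time, as Fact 2.8 requires.
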